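# Classifying subjects by refitted sparse inverse covariance estimation: arbitrary accuracy curves and a characterization of safe refitting

Claude

*Autonomous unpublished manuscript*

**Keywords:** Brain connectivity; Sparse inverse covariance; Refitting; Quadratic discriminant; Monotone map

## Abstract

Huang et al. (2010) proposed a connectivity-based classifier for Alzheimer's disease. A graph is selected for each group by sparse inverse covariance estimation (SICE), its parameters are refitted by maximum likelihood, and a new subject is assigned to the group with the larger likelihood. We ask what accuracy this procedure guarantees for standardized Gaussian groups, and show that it guarantees none.

With unlimited training data, sensitivity and specificity can uniformly approximate any two continuous [0,1]-valued functions of the regularization parameter λ on a closed subinterval of (0,1). On a finite grid of λ values, sparse and well-conditioned populations suffice. For each fixed grid there are such populations, with p regions and of order log p training subjects, on which with high probability the classifier is wrong for all but an exponentially small fraction of both groups. Without the refitting step it is right for all but an exponentially small fraction.

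We then characterize the graph selection rules whose refits cannot be reversed in this way by replicating independent blocks. They are exactly the rules for which selection and refitting together maximize one penalized likelihood. No regularity of the rule is assumed.

## Introduction

Alzheimer's disease (AD) alters the way brain regions vary together, so a model of their joint variation may serve as a diagnostic marker. Huang et al. (2010) developed this idea for PET data using SICE, also called the graphical lasso. Because SICE shrinks the entries it retains, they recommend keeping only its zero pattern and re-estimating the other entries by maximum likelihood. The refitted models of AD and normal control (NC) subjects are then compared on each new subject. They plot sensitivity and specificity against λ and observe a trade-off between the two.

There is a substantial theory of sparse Gaussian classifiers. Le and Hastie (2014) estimate the inverse covariances of the groups jointly. Jiang et al. (2018) and Cai and Zhang (2021) prove that their procedures approach the Bayes risk under sparsity assumptions and suitable tuning. In regression, refitting after the lasso preserves its convergence rate and can reduce its bias (Belloni and Chernozhukov, 2013). These results do not determine what a separately refitted classifier can do at a given λ.

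Some kinds of failure are also known. Sampling noise can reduce Fisher's rule to random guessing (Bickel and Levina, 2004), and specially arranged small samples can give accuracy below chance (Kowalczyk and Chapelle, 2005). Networks chosen for their fit can classify poorly (Friedman et al., 1997), which led Tan et al. (2010) to choose the two graphs jointly. The failure studied here persists with unlimited data, can affect nearly every subject, and is caused by the step meant to remove bias. To our knowledge it has not been described.

Specifically, we show that the two accuracy curves of the refitted classifier are essentially unconstrained (Theorem 1). We show that refitting can turn a nearly perfect classifier into one that is nearly always wrong (Theorem 2). Finally, we identify all selection rules that avoid this reversal (Theorem 3).

The last result has a counterpart in mechanism design. Rochet (1987) characterized truthful allocation rules by cyclic monotonicity, and Saks and Yu (2005) showed that a two-point condition suffices for finitely many outcomes on a convex domain. Archer and Kleinberg (2014) treated rules stitched together from truthful pieces, under conditions on the pieces. We borrow this point of view, and use the rank-one theorem of Alberti (1993) to allow arbitrary pieces.

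## Method

### Use of SICE and refitting for classification

Group 1 (AD) and group 2 (NC) have distributions $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ on $p$ regions, with positive definite covariances. The populations are *standardized* if all variances equal 1. Write

$$L(\Theta;S)=\log\det\Theta-\operatorname{tr}(S\Theta).$$

Given a covariance matrix $S$, SICE computes

$$\hat\Theta_\lambda(S)=\operatorname*{argmax}_{\Theta\succ0}\Big\{L(\Theta;S)-\lambda\sum_{i,j}|\Theta_{ij}|\Big\}.\tag{1}$$

Its graph has an arc for each non-zero off-diagonal pair. For a graph $G$, the *refit* $\Theta_G(S)$ maximizes $L(\Theta;S)$ subject to zeros at the missing arcs of $G$ (Dempster, 1972). Denote the maximum value by $\ell_G(S)$.

Two fitted inverse covariances $\Theta_1,\Theta_2$ give the log likelihood ratio

$$T(x)=\tfrac12\big[\log\det\Theta_1-\log\det\Theta_2-x^T(\Theta_1-\Theta_2)x\big].$$

We call $T$ the *score*. A subject is classified as AD when $T>0$. Sensitivity and specificity are

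$$\mathrm{Se}=P_1(T>0),\qquad \mathrm{Sp}=P_2(T\le0),$$

where $P_k$ refers to a new subject from group $k$, with the training data held fixed.

**Definitions:** Let $S_1,S_2$ be the training covariances. The *refitted classifier* refits each $S_k$ on its own SICE graph, with a common λ. The *plain classifier* uses $\hat\Theta_\lambda(S_k)$ directly. *Unlimited training* means $S_k=\Sigma_k$. With $n$ training subjects per group, $S_k$ is the average of $xx^T$ over those subjects.

### Accuracy curves of the refitted classifier

Our first result describes the possible curves $\mathrm{Se}(\lambda)$ and $\mathrm{Sp}(\lambda)$. The proof is in Appendix B.

**Theorem 1.** *Consider the refitted classifier with unlimited training, and let $\eta>0$.*

*(a) Let $0<\lambda_1<\dots<\lambda_K<1$ and $f_j,g_j\in[0,1]$. In some dimension there are standardized populations with*

$$|\mathrm{Se}(\lambda_j)-f_j|<\eta,\qquad|\mathrm{Sp}(\lambda_j)-g_j|<\eta\qquad(j=1,\dots,K).$$

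*Both populations consist of independent triples of regions, and all their eigenvalues lie in $[1-\lambda_K-\eta,\ 1+2\lambda_K+\eta]$.*

*(b) Let $0<a<b<1$, and let $f,g:[a,b]\to[0,1]$ be continuous. In some dimension there are standardized populations, possibly nearly singular, with*

$$|\mathrm{Se}(\lambda)-f(\lambda)|<\eta,\qquad|\mathrm{Sp}(\lambda)-g(\lambda)|<\eta\qquad\text{for all }\lambda\in[a,b].$$

Neither end of $(0,1)$ can be reached. For $\lambda\ge1$, both graphs are empty and $T=0$. For fixed populations and sufficiently small λ, each SICE graph contains the true graph. The refits are then exact, and the classifier is the Bayes rule for equal priors.

### Reversal of the classifier with finite training samples

With $f=g=0$, Theorem 1 gives a classifier that is nearly always wrong. The next result shows that this survives sampling, even with far fewer subjects than regions. The proof is in Appendix C.

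**Theorem 2.** *(a) Fix a grid and $\eta$ as in Theorem 1(a). There are $c,C>0$ such that, for every multiple $p$ of $6K$, some standardized populations with the structure and eigenvalue bounds of Theorem 1(a) have the following property. With $n\ge C\log p$ training subjects per group, with probability at least $1-1/p$, at every grid value:*

- *the two SICE graphs have the same number of arcs;*
- *the plain classifier has $\mathrm{Se},\mathrm{Sp}\ge1-e^{-cp}$;*
- *the refitted classifier has $\mathrm{Se},\mathrm{Sp}\le e^{-cp}$.*

*(b) Fix $b\in(0,1)$. There are $c,C,C'>0$ and an integer $p_0$ with the following property. For every multiple $p$ of $p_0$ and every $n\ge C\log p$, there are standardized, nearly singular populations on which, with probability at least $1-1/p$, the refitted classifier has*

$$\mathrm{Se}(\lambda),\ \mathrm{Sp}(\lambda)\le e^{-cp}\qquad\text{whenever}\quad C'\sqrt{(\log p)/n}\le\lambda\le b.$$

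Thus matching the numbers of arcs does not prevent reversal. Without a bound on conditioning, neither does taking λ of the customary order $\sqrt{(\log p)/n}$.

### A characterization of selection rules that can be refitted safely

Suppose that covariances $S_1,S_2$ receive fits $\Theta_1,\Theta_2$. The mean score under $N(0,S_k)$ is

$$E_kT=\tfrac12\big[L(\Theta_1;S_k)-L(\Theta_2;S_k)\big].\tag{2}$$

Define the *gap*

$$\Delta=E_1T-E_2T=\tfrac12\operatorname{tr}\big[(\Theta_2-\Theta_1)(S_1-S_2)\big].\tag{3}$$

This is the approximate J-divergence that Tan et al. (2010) use as a design criterion. It is nonnegative for exact fits, but it can be negative for refits.

The *mirror populations* built from $S_1,S_2$ consist of $N$ independent copies of $S_1\oplus S_2$ for AD and $N$ independent copies of $S_2\oplus S_1$ for NC. Here $\oplus$ denotes a block diagonal sum. The sign of the gap decides their classification.

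**Lemma 1.** *In the mirror populations, fit every block $S_k$ by $\Theta_k$.*

- *If $\Delta<0$, then $\mathrm{Se},\mathrm{Sp}\le e^{-cN}$ for some $c>0$.*
- *If $\Delta>0$, then $\mathrm{Se},\mathrm{Sp}\ge1-e^{-cN}$ for some $c>0$.*
- *If $\Delta=0$, then $\mathrm{Se}+\mathrm{Sp}\to1$.*

*The first two conclusions persist if each fitted block is perturbed by at most a sufficiently small constant, independent of $N$.*

The proof is in Appendix A.

**Definitions:** Fix a block size. Let $\mathcal D$ be either all positive definite matrices or all positive definite correlation matrices of that size. A *selector* is any map $S\mapsto G(S)$ from $\mathcal D$ to graphs. Write $\Theta(S)=\Theta_{G(S)}(S)$. The selector is *reversible* if, for some $S_1,S_2\in\mathcal D$, selecting and refitting block by block in the mirror populations gives $\mathrm{Se},\mathrm{Sp}\to0$ as $N\to\infty$. Otherwise it is *safe*.

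For SICE, fitting block by block gives the same result as fitting the whole block diagonal matrix.

**Theorem 3.** *A selector is safe if and only if there is a function $\operatorname{pen}(\Theta)\in(-\infty,+\infty]$, not depending on $S$ and finite at every $\Theta(S)$, such that*

$$\Theta(S)\in\operatorname*{argmax}_{\Theta\succ0}\{L(\Theta;S)-\operatorname{pen}(\Theta)\}\qquad\text{for every }S\in\mathcal D.\tag{4}$$

*Every safe selector also has the following properties.*

*(i) Its switches are likelihood ratio tests. If it selects $G$ throughout a connected open subset $U$ of $\mathcal D$, and $H$ throughout another such subset $V$, then $\ell_G-\ell_H$ is constant on $\overline U\cap\overline V\cap\mathcal D$.*

*(ii) It does not depend on units of measurement. If $\mathcal D$ consists of all positive definite matrices, then for almost every $S$ and every positive diagonal $D$,*

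$$\Theta(DSD)=D^{-1}\Theta(S)D^{-1}.$$

The proof is in Appendix D. For estimators of the form (4), there is also a guarantee that needs no block structure. It follows from a known moment inequality (Appendix A).

**Proposition 1.** *Consider any two centered Gaussian populations with unlimited training. If both fits maximize a penalized likelihood with the same penalty, then $\max(\mathrm{Se},\mathrm{Sp})>0.03$. If both are refits on the same graph and the fits differ, then $\min(\mathrm{Se},\mathrm{Sp})>0.03$.*

## Examples and results

This section introduces the two blocks used in the proofs and draws some consequences.

### A block of three regions

Let

$$R(x,y)=\begin{pmatrix}1&x&x\\x&1&y\\x&y&1\end{pmatrix}.$$

Near $x=y=\lambda$, with $x>\lambda$, SICE switches from the path 2–1–3 to the triangle as $y$ crosses

$$h(x)=\lambda+\frac{(x-\lambda)^2}{1+\lambda}.$$

The refitted covariance on the path is $R(x,x^2)$. The likelihood gain from the third arc is therefore

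$$\Lambda(x,y)=\ell_{\rm triangle}-\ell_{\rm path}=\log\frac{(1-x^2)^2}{(1-y)(1+y-2x^2)}.\tag{5}$$

This gain varies along $y=h(x)$, contrary to Theorem 3(i). SICE can thus give the extra arc to the group that benefits less from it.

For instance, at $\lambda=0.3$, SICE selects the triangle for $R(0.33,0.301)$ and the path for $R(0.31,0.3)$. Eq. (3) gives $\Delta\approx-0.0013$.

The gain (5) also varies along $y=\lambda$. Hence selection by thresholding correlations is reversible too.

### A block of two clusters

Let $J_m$ be the $m\times m$ matrix of ones, with $m\ge2$. Let $B(r)$ be the $2\times2$ correlation matrix with correlation $r$. For small $\varepsilon>0$, define

$$\Gamma(r,\rho)=(1-\varepsilon)\,B(r)\otimes J_m+\frac{\varepsilon m}{m-1}\,B(\rho)\otimes(I_m-J_m/m).\tag{6}$$

This correlation matrix describes two clusters, each with $m$ nearly identical regions. Apply the same orthogonal transformation in each cluster, taking the normalized sum as first coordinate, and rescale to unit variances. The result is $m$ independent pairs: a *mean pair* $Z_0$ with covariance $B(r)$, and *contrast pairs* $Z_1,\dots,Z_{m-1}$ with covariance $B(\rho)$. The transformation does not depend on $r$ or $\rho$.

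Give AD the block $\Gamma(r,\rho)$ and NC the block $\Gamma(0,\omega)$. For $\lambda<r$ and small ε, SICE selects the complete graph for AD and two disjoint cliques for NC (Appendix B). The refitted covariances are $\Gamma(r,\rho)$ and $\Gamma(0,0)$. The block score is

$$q_r(Z_0)+\sum_{i=1}^{m-1}q_\rho(Z_i),\tag{7}$$

where $q_\rho$ is the log density ratio of $N(0,B(\rho))$ to $N(0,I_2)$. The coefficient of $z_1z_2$ in $q_\rho(z)$ is $\rho/(1-\rho^2)$, so

$$\Delta=\frac{r^2}{1-r^2}-(m-1)\frac{\rho(\omega-\rho)}{1-\rho^2}.\tag{8}$$

The mean pair determines the graph, but the contrast pairs dominate the refitted score. If $\omega>\rho>0$, the score treats correlated contrasts as evidence of AD, although they are more strongly correlated in NC.

### Reversal with 116 regions

Reversal can occur in the dimension of the whole-brain atlas used by Huang et al. (2010). Take $m=29$, $r=\rho=1/2$ and $\omega=0.99$, and form the mirror populations with $N=1$. Then $p=116$.

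For a pair with correlation $w$, the variable $q_{1/2}$ is distributed as

$$\text{constant}+\frac{1+w}{6}\,\xi_1^2-\frac{1-w}{2}\,\xi_2^2,$$

where $\xi_1,\xi_2$ are independent standard normal variables and the constant does not depend on $w$.

An AD subject's score is a sum of 29 independent terms $q_{1/2}(Z)-q_{1/2}(Z')$. In each term $Z$ has correlation $1/2$. The pair $Z'$ has correlation $w=0$ in one term and $w=0.99$ in the other 28. The moment generating function of a term at θ is $M(w)^{-1/2}$, where

$$M(w)=(1-\theta^2/4)\,\big(1+\theta(1+w)/3\big)\,\big(1-\theta(1-w)\big).$$

At $\theta=0.7$ we have $M(0)>0.324$ and $M(0.99)>1.275$. Markov's inequality and symmetry give

$$\mathrm{Se}=\mathrm{Sp}\le0.324^{-1/2}\times1.275^{-14}<0.06.$$

This holds for all λ in any prescribed closed subinterval of $(0,1/2)$, once ε is small enough.

### Three ways to prevent reversal

Proposition 1 covers three modifications of the classifier.

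- **Omit the refit.** The estimate (1) already maximizes a penalized likelihood.
- **Use a common graph.** Both groups can be refitted on the union of their SICE graphs.
- **Refit a forest.** For standardized data and $0<\lambda<1$, take a maximum spanning forest of the graph $\{|S_{ij}|>\lambda\}$, with weights $|S_{ij}|$. This is a thresholded Chow–Liu tree (Chow and Liu, 1968; Tan et al., 2011).

To verify the last case, recall that a forest $G$ has $\ell_G=-p-\sum_{ij\in G}\log(1-S_{ij}^2)$. Thus (4) holds with cost $-\log(1-\lambda^2)$ per arc and infinite cost for graphs with cycles.

This forest has the same connected components as the SICE graph (Witten et al., 2011; Mazumder and Hastie, 2012). It therefore retains the monotone property, the quasi-measure of connection strength and the tree-like plots of Huang et al. (2010).

## Discussion

We studied a classifier that selects its graphs by one criterion and estimates their parameters by another. For SICE, this mismatch permits essentially any accuracy curves. For a general selector, safety holds exactly when a single penalized likelihood accounts for both steps.

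*Interpretation of accuracy curves:* A trade-off between sensitivity and specificity is a property of a particular dataset. The method allows both to rise together, fall together or oscillate as λ changes. Shrinkage bias alone is also not a sufficient reason to refit, since removing it can destroy the ordering of the two groups.

*Limitations:* These are worst-case results and do not dispute the accuracies reported for PET data. Validation on held-out subjects would reveal a reversal. The well-conditioned examples have small gaps, need many regions, and keep λ fixed as the sample grows. The examples that cover an interval of λ values are nearly singular. Safety excludes the reversal defined here but does not assert that a classifier is accurate, and we do not claim that the constant in Proposition 1 is optimal.

*Future work:* We have not determined whether Theorem 1(b) holds with eigenvalue bounds that depend only on $b$.

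## Appendix A. Preliminaries and proofs of Lemma 1 and Proposition 1

For $S\succeq0$ and $\lambda>0$, problem (1) has a unique solution, which is continuous in $(S,\lambda)$. A positive definite Θ is that solution if and only if $W=\Theta^{-1}$ satisfies

$$W_{ij}-S_{ij}=\lambda\operatorname{sign}\Theta_{ij}\ \text{ if }\Theta_{ij}\ne0,\qquad|W_{ij}-S_{ij}|\le\lambda\ \text{ if }\Theta_{ij}=0\tag{A-1}$$

(Banerjee et al., 2008). We use two immediate consequences.

*Splitting:* If all entries of $S$ between given blocks have absolute value at most λ, then the blockwise solutions together satisfy (A-1). The refit splits in the same way. When both groups split, the score is the sum of the block scores.

*Completeness:* If $S-\lambda J+2\lambda I$ is positive definite and all off-diagonal entries of its inverse are negative, then the SICE graph is complete. This condition is open in $(S,\lambda)$.

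For $S\succ0$, the refit exists and is unique, and its inverse agrees with $S$ on the diagonal and on the arcs (Dempster, 1972). It is smooth in $S$ by the implicit function theorem. Differentiating the maximum value, and using the agreement of entries, gives

$$\nabla\ell_G(S)=-\Theta_G(S),\qquad\big(\Theta_G(S)\,S\big)_{ii}=1.\tag{A-2}$$

**Proof of Lemma 1.** The score is a sum of $N$ independent terms, one for each pair of blocks. Each term $Y$ has mean Δ under AD and $-\Delta$ under NC.

Suppose $\Delta<0$. The moment generating function of $Y$ is finite near zero. For some small $\theta,c>0$, therefore, both $E_1e^{\theta Y}$ and $E_2e^{-\theta Y}$ are at most $e^{-2c}$. These Gaussian integrals are continuous in the fitted matrices, so they stay below $e^{-c}$ under small perturbations. Independence and Markov's inequality give the first conclusion. Reversing the signs gives the second.

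If $\Delta=0$ and $\Theta_1\ne\Theta_2$, the central limit theorem gives $\mathrm{Se},\mathrm{Sp}\to1/2$. If $\Theta_1=\Theta_2$, then $(\mathrm{Se},\mathrm{Sp})=(0,1)$. ∎

**Proof of Proposition 1.** Suppose that each $\Theta_k$ maximizes $L(\cdot\,;S_k)-\operatorname{pen}$. Comparing each fit with the other in (2) gives

$$2E_1T\ \ge\ \operatorname{pen}(\Theta_1)-\operatorname{pen}(\Theta_2)\ \ge\ 2E_2T.\tag{A-3}$$

Thus $E_1T\ge0$ or $E_2T\le0$. For refits on a common graph the middle term is zero, so both inequalities hold.

If the fits coincide, then $\mathrm{Sp}=1$. Otherwise, under either group, diagonalization gives $Y=T-E_kT=\sum_i a_i(\xi_i^2-1)$ with some $a_i\neq0$. Hence

$$EY^4=48\sum a_i^4+12\Big(\sum a_i^2\Big)^2\le15\,(EY^2)^2.$$

A non-zero centered variable with $EY^4\le\kappa(EY^2)^2$ takes each strict sign with probability at least $(2\sqrt3-3)/\kappa$ (He et al., 2008; Veraar, 2008, Proposition 2.3). For $\kappa=15$ this exceeds 0.03. ∎

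## Appendix B. Proof of Theorem 1

We may assume that the targets take values in $(0,1)$. Steps One and Two prove part (a), and Steps Three and Four prove part (b). Write Φ for the standard normal distribution function.

**Step One: the graphs of a triple.**

Fix a grid value $t$ and put $h(x)=t+(x-t)^2/(1+t)$. If

$$W=\begin{pmatrix}\alpha&u&u\\u&\alpha&w\\u&w&\alpha\end{pmatrix}\succ0,$$

then

$$(W^{-1})_{12}=(W^{-1})_{13}=\frac{-u(\alpha-w)}{\det W},\qquad(W^{-1})_{23}=\frac{u^2-\alpha w}{\det W}.\tag{B-1}$$

For $(x,y)$ sufficiently near $(t,t)$ with $x>t$, the graphs of $R(x,y)$ are as follows.

1. At $\lambda=t$ with $y>h(x)$, take $\alpha=1+t$, $u=x-t$ and $w=y-t$. Both expressions in (B-1) are negative, so the graph is the triangle.
2. At $\lambda=t$ with $y<h(x)$, take instead $w=u^2/\alpha$. Then $(W^{-1})_{23}=0$ and $|w-y|<t$. By (A-1), the graph is the path.
3. At smaller grid values the graph is the triangle. Indeed, (B-1) verifies the completeness condition at $(t,t)$, and that condition is open.
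4. At larger grid values the graph is empty, by splitting.

Eq. (5) gives $\Lambda(t,t)>0$. Since $h(t)=t$ and $h'(t)=0$,

$$\frac{d}{dx}\Lambda(x,h(x))\Big|_{x=t}=\frac{4t}{(1-t)(1+2t)}-\frac{4t}{1-t^2}<0.$$

Choose $x_0>t$ so close to $t$ that statements 1–4 hold around $R_0=R(x_0,h(x_0))$, and

$$\Lambda_0:=\Lambda(x_0,h(x_0))>0,\qquad\gamma:=\frac{d}{dx}\Lambda(x,h(x))\Big|_{x=x_0}<0.$$

The eigenvalues of $R(t,t)$ are $1-t$ and $1+2t$. We may therefore also require all matrices near $R_0$ to satisfy the stated eigenvalue bounds.

**Step Two: prescribing the accuracies on a grid.**

For a real number $d$ and a large integer ν, put $x_\nu=x_0+d/\sqrt\nu$ and

$$S_1=R\big(x_\nu,\ h(x_\nu)+1/\nu\big),\qquad S_2=R\big(x_0,\ h(x_0)-1/\nu\big).\tag{B-2}$$

At $\lambda=t$ their graphs are the triangle and the path. Their refits converge to the triangle and path refits of $R_0$, which differ because $\Lambda_0>0$. Under either group, the block score thus has mean tending to $\Lambda_0/2$, variance tending to the same $\sigma^2>0$, and bounded fourth moment.

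By (A-2), $\Theta_2-\Theta_1$ converges to the gradient of $\ell_{\rm triangle}-\ell_{\rm path}$ at $R_0$. Eq. (3) then gives

$$\sqrt\nu\,\Delta\to d\gamma/2.\tag{B-3}$$

At a smaller grid value, both refits are exact. Since $S_1-S_2=O(\nu^{-1/2})$, the block score has variance $O(1/\nu)$. Its mean is plus or minus a Kullback–Leibler divergence, so it is also $O(1/\nu)$. At a larger grid value, both refits are the identity and the block score is zero.

For a real number $d'$, take $\nu+\lfloor d'\sqrt\nu\rfloor$ independent blocks with covariance $S_1$ in AD and $S_2$ in NC. Add ν blocks with the roles exchanged. By Lyapunov's central limit theorem, their total score at $\lambda=t$, divided by $\sqrt\nu$, converges in distribution to

$$N\Big(\frac{d'\Lambda_0+d\gamma}{2},\,2\sigma^2\Big)\text{ under AD},\qquad N\Big(\frac{d'\Lambda_0-d\gamma}{2},\,2\sigma^2\Big)\text{ under NC}.$$

At every other grid value, their total score is bounded in probability.

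Now take one such family for each grid value, with a common ν and with the families independent. At $\lambda_j$, only the family built for $t=\lambda_j$ contributes to the limit. Hence

$$\mathrm{Se}(\lambda_j)\to\Phi\Big(\frac{d\gamma+d'\Lambda_0}{2\sqrt2\,\sigma}\Big),\qquad\mathrm{Sp}(\lambda_j)\to\Phi\Big(\frac{d\gamma-d'\Lambda_0}{2\sqrt2\,\sigma}\Big).$$

Since γ and $\Lambda_0$ are non-zero, we can choose $d,d'$ for each family so that the limits are $f_j,g_j$. This proves (a).

**Step Three: the graphs and refits of two clusters.**

Let $A$ be a symmetric matrix of order 1 or 2. Suppose that $Q=A-\lambda J$ is positive definite and has positive entries. For $S=A\otimes J_m$, the matrix in the completeness condition is $Q\otimes J_m+2\lambda I$. Its inverse is

$$\frac1{2\lambda}(I-P\otimes J_m),\qquad P=\frac1m\big[I-2\lambda(2\lambda I+mQ)^{-1}\big].\tag{B-4}$$

The matrix $P$ is positive definite, and its off-diagonal entry, if present, is positive. Thus the SICE graph is complete.

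Apply this to (6) at $\varepsilon=0$, with $0\le r<1$ and $\lambda\in[a,b]$. The graph is complete for $\lambda<r$. For $\lambda\ge r$, splitting and (B-4) show that it consists of two cliques.

Fix $m$, the correlations, and $\kappa>0$. By continuity, compactness and splitting, the following hold for all sufficiently small ε and all $\lambda\in[a,b]$:

- every arc within a cluster is present;
- $\Gamma(0,\omega)$ gives two cliques;
- $\Gamma(r,\rho)$ gives the complete graph if $\lambda\le r-\kappa$, and two cliques if $\lambda\ge r+\kappa$.

It remains to examine $|\lambda-r|<\kappa$. By uniqueness, the graph and the refit are invariant under exchanging the clusters and under applying one permutation to both. The pairs between clusters form two orbits, those with equal indices and those with unequal indices. The refitted covariance agrees with (6) within clusters, so by invariance it equals $\Gamma(\hat r,\hat\rho)$ for some $\hat r,\hat\rho\in(-1,1)$.

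If both orbits are selected, then $(\hat r,\hat\rho)=(r,\rho)$. If neither is selected, then $(\hat r,\hat\rho)=(0,0)$.

Suppose exactly one is selected. Matching the covariance on that orbit gives $\hat r=r+O(\varepsilon)$. The block of $\Gamma(\hat r,\hat\rho)^{-1}$ between the clusters is $-\beta_0J_m/m-\beta_1(I-J_m/m)$, where

$$\beta_0=\frac{\hat r}{m(1-\varepsilon)(1-\hat r^2)},\qquad\beta_1=\frac{(m-1)\hat\rho}{m\varepsilon(1-\hat\rho^2)}.$$

This block vanishes on the other orbit, so $\beta_0=\beta_1$ or $\beta_0=-(m-1)\beta_1$. Since $\beta_0$ stays bounded, $\hat\rho=O(\varepsilon)$ in either case.

Consequently, for AD block $\Gamma(r,\rho)$ and NC block $\Gamma(0,\omega)$, the score has one of three forms. It equals (7), it equals zero, or it tends to $q_r(Z_0)$ as $\varepsilon\to0$. We call the block *on* in the first case and *off* otherwise, and we call $r$ its *threshold*.

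**Step Four: prescribing continuous curves.**

As $\rho\to0$,

$$q_\rho(z)=\rho z_1z_2+\tfrac12\rho^2(1-z_1^2-z_2^2)+O\big(|\rho|^3(1+|z|^2)\big).$$

The law of large numbers and the central limit theorem give the following limits for the contrast sum in (7) as $m\to\infty$.

- A *noise block* has $\rho=s/\sqrt m$ and $\omega=0$. Its contrast sum tends to $N(s^2/2,s^2)$ under AD and to $N(-s^2/2,s^2)$ under NC.
- A *shift block* has $\rho=2\mu/m$ and $\omega=1/2$, for any real μ. Its contrast sum tends to 0 under AD and to μ under NC. Exchanging the groups gives a block that shifts only the AD score, by $-\mu$.

Put $u=\Phi^{-1}\circ f$ and $v=-\Phi^{-1}\circ g$, and fix $\delta>0$. By uniform continuity, there are thresholds $a<r_1<\dots<r_{k-1}<b<r_k<1$ and numbers $u_j,v_j$ such that, on $[a,b]$,

$$\Big|u(\lambda)-\sum_{r_j>\lambda}u_j\Big|\le\delta,\qquad\Big|v(\lambda)-\sum_{r_j>\lambda}v_j\Big|\le\delta,$$

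with $|u_j|,|v_j|\le\delta$ for $j<k$. Choose κ so that the intervals $(r_j-\kappa,r_j+\kappa)$ are disjoint and $r_k-\kappa>b$.

For each $j<k$, use two shift blocks with threshold $r_j$. One shifts the AD score by $su_j$, and the other shifts the NC score by $sv_j$. At threshold $r_k$, use one noise block, an AD shift of $su_k-s^2/2$, and an NC shift of $sv_k+s^2/2$. Take all blocks independent.

Let $\varepsilon\to0$, then $m\to\infty$, then $s\to\infty$. After the first limit, the contribution of the mean pairs is bounded by a finite sum of variables $|q_{r_j}(Z_0)|$ whose distributions do not depend on $m$ or $s$. This contribution vanishes after division by $s$.

Thus $T/s$ is asymptotically normal with variance 1. Its limiting mean is within $2\delta$ of $u(\lambda)$ under AD and within $2\delta$ of $v(\lambda)$ under NC. The second δ allows a block to be either on or off near its threshold. Only finitely many combinations of graphs can occur, so the approximation is uniform in λ. Taking δ small proves (b). ∎

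## Appendix C. Proof of Theorem 2

For centered Gaussian variables with unit variances, Bernstein's inequality gives $P(|S_{ij}-\Sigma_{ij}|>\delta)\le2e^{-c_0n\delta^2}$ for $0<\delta\le1$, with an absolute constant $c_0>0$. Hence, with probability at least $1-1/(2p)$, every entry in both groups has error at most

$$\delta_n=C_0\sqrt{(\log p)/n},\tag{C-1}$$

provided $\delta_n\le1$. By increasing $C$, we can make $\delta_n$ smaller than any fixed constant.

**Step One: part (a).**

For each grid value take the pair (B-2) with $d=1$. Form the direct sums of these $K$ triples, one for each group. At any grid value, its own triple contributes a negative gap of order $\nu^{-1/2}$, by (B-3). The other triples contribute $O(1/\nu)$. Fix ν so large that the total refitted gap is negative at every grid value.

The two plain estimates differ at every grid value, because their graphs differ. Since (1) has a unique maximizer, the inequalities (A-3) are strict. The plain gap is therefore positive.

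Form the mirror populations, with $p=6KN$, and assume the event (C-1). For small $\delta_n$, SICE splits into the original triples. In each population triple, every missing arc satisfies the inequality in (A-1) strictly. By continuity, the sampled triples have the same graphs as the population triples, and both kinds of fit are uniformly close to their population values.

The mirror construction then gives equal numbers of arcs. Lemma 1, applied at the finitely many grid values, gives both accuracy bounds.

**Step Two: part (b).**

Choose $r\in(b,1)$, $\rho=1/2$ and $\omega=7/8$. Eq. (8) becomes

$$\Delta=\frac{r^2}{1-r^2}-\frac{m-1}{4}.$$

Fix $m$ so that $\Delta<0$, and form the mirror populations with $p=4mN$. Thus $p_0=4m$.

Generate the training subjects in the standardized mean and contrast coordinates. Their distribution does not depend on ε. Assume the event (C-1) in these coordinates.

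As $\varepsilon\to0$, each sample covariance in the original coordinates tends to $\hat A\otimes J_m$, where $\hat A$ is the sample covariance of the standardized cluster means. Let $2\delta_n\le\lambda\le b$. The entries of $\hat A$ with population value zero have absolute value at most $\delta_n<\lambda$, so splitting applies. For small $\delta_n$, each remaining block of order 1 or 2 satisfies the hypothesis of (B-4).

By compactness of the range of λ, there is a sample-dependent $\varepsilon_0>0$ such that the following holds throughout that range whenever $\varepsilon<\varepsilon_0$. Every block $\Gamma(r,\rho)$ receives the complete graph, and every block $\Gamma(0,\omega)$ receives two cliques. Choose a deterministic ε so small that the probability of (C-1) together with $\varepsilon_0\le\varepsilon$ is at most $1/(2p)$.

The refit on a clique is the inverse of its sample covariance. The change to mean and contrast coordinates acts within clusters and is common to both groups, so it leaves the score unchanged. In those coordinates, every fitted block is within $O(\delta_n)$ of its population value, uniformly in $N$ and ε. Lemma 1 completes the proof, with $C'=2C_0$. ∎

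## Appendix D. Proof of Theorem 3

By Lemma 1, a selector is safe exactly when $\Delta\ge0$ for all $S_1,S_2\in\mathcal D$. Eq. (A-3) shows that (4) implies this condition. For the converse, we construct a convex potential for the refit and recover the penalty from it.

Regard $\mathcal D$ as an open convex subset of its affine hull, with the trace inner product. Let $F(S)$ be the orthogonal projection of $-\Theta(S)$ onto the directions of that hull. By (3), safety means

$$\langle F(S_1)-F(S_2),\,S_1-S_2\rangle\ge0,\tag{D-1}$$

that is, $F$ is a monotone map. By (A-2), at each point $F$ equals one of the finitely many smooth fields $\nabla\ell_G$, with gradients taken in the affine hull. In particular, $F$ is locally bounded.

We use three published facts.

1. A monotone map from an open convex subset of $\mathbb R^d$ to $\mathbb R^d$ is Lebesgue measurable and locally of bounded variation. Its distributional derivative is thus a matrix-valued Radon measure (Alberti and Ambrosio, 1999, Section 5).
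2. For a map of locally bounded variation, the density of the absolutely continuous part of its derivative vanishes almost everywhere on the zero set of the map (Ambrosio et al., 2000, Proposition 3.73 and Theorem 3.83).
3. For such a map, the density of the singular part of its derivative, with respect to the total variation of that part, has rank one almost everywhere for that measure (Alberti, 1993).

**Step One: the derivative of $F$ is symmetric.**

Apply fact 2 to $F-\nabla\ell_G$. Almost everywhere on $\{F=\nabla\ell_G\}$, the absolutely continuous part of $DF$ has density $\nabla^2\ell_G$. These finitely many measurable sets cover $\mathcal D$, so the absolutely continuous part is symmetric.

For each direction $v$, (D-1) shows that $v^T(DF)v$ is a distributional limit of nonnegative difference quotients. It is therefore a nonnegative measure, and so is its singular part.

By fact 3, the singular density has the form $\alpha\beta^T$ with non-zero vectors α and β. Using a countable dense set of directions, we obtain, almost everywhere for the singular measure,

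$$(\alpha\cdot v)(\beta\cdot v)\ge0\qquad\text{for all }v.$$

If α and β were linearly independent, some $v$ would make the two factors $1$ and $-1$. Hence they are parallel, and the singular part is symmetric too.

**Step Two: a convex potential.**

The domain is convex, $F$ is locally bounded, and $DF$ is symmetric. The distributional Poincaré lemma gives a locally Lipschitz function φ with $\nabla\varphi=F$ almost everywhere. Its distributional Hessian is positive semidefinite, so φ is convex.

We need a conclusion at every point, including those where the selector switches. Fix $S\in\mathcal D$. By Fubini's theorem in polar coordinates, for almost every $S'$ the equality $\nabla\varphi=F$ holds almost everywhere on the segment from $S$ to $S'$. For such $S'$, (D-1) gives

$$\varphi(S')-\varphi(S)=\int_0^1\langle F(S+t(S'-S)),\,S'-S\rangle\,dt\ \ge\ -\operatorname{tr}\big[\Theta(S)(S'-S)\big].\tag{D-2}$$

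By continuity of φ, the inequality between the outer terms holds for all $S'\in\mathcal D$.

**Step Three: the penalty.**

Define

$$\operatorname{pen}(\Theta)=\sup_{S'\in\mathcal D}\{L(\Theta;S')-\varphi(S')\}.$$

Then $L(\Theta;S)-\operatorname{pen}(\Theta)\le\varphi(S)$ for all Θ and $S$. When $\Theta=\Theta(S)$, inequality (D-2) says that the supremum is attained at $S'=S$. The penalty is finite there and equality holds. This proves (4).

**Step Four: the two properties.**

On $U$, the locally Lipschitz function $\varphi-\ell_G$ has zero gradient almost everywhere, so it is constant. Likewise, $\varphi-\ell_H$ is constant on $V$. Property (i) follows by continuity.

For (ii), let $E$ be diagonal and put $S_t=e^{tE}Se^{tE}$. The function $t\mapsto\varphi(S_t)$ is locally Lipschitz. By (D-2), the function

$$\tau\mapsto\varphi(S_\tau)+\operatorname{tr}[\Theta(S_t)S_\tau]$$

has a minimum at $\tau=t$. Wherever the derivative exists, (A-2) therefore gives

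$$\frac d{dt}\varphi(S_t)=-\operatorname{tr}\big[\Theta(S_t)(ES_t+S_tE)\big]=-2\operatorname{tr}E.$$

Integrating, we obtain $\varphi(DSD)=\varphi(S)-2\log\det D$ for every positive diagonal $D$.

The convex function φ is differentiable at almost every $S$. At such a point, this identity makes it differentiable at every $DSD$. By (D-2), its gradient at each point of differentiability is minus the refit. Differentiating the identity gives $D\,\Theta(DSD)\,D=\Theta(S)$. ∎
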